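# A Short Proof That Joined Ancestral Graphs Are Maximal

Claude

*Autonomous unpublished manuscript*

## Abstract

A collection of Markov equivalent maximal ancestral graphs can be summarized by its joined graph, which keeps only the arrowheads on which all the graphs agree. Ali and Richardson (2002) proved that the joined graph is maximal: any two of its non-adjacent vertices are j-separated by some set. We derive this theorem directly from the definitions, for any collection of equivalent graphs and with all three types of edge allowed. The idea is to take a *largest* set that m-separates the two vertices. This choice depends only on the shared independence model, so it constrains all the graphs at once, and the same set then separates the vertices in the joined graph. The proof uses no inducing paths, no discriminating paths and no characterization of Markov equivalence.

## 1 INTRODUCTION

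Ancestral graphs (Richardson and Spirtes (2002)) describe the conditional independence relations that remain among the observed variables of a directed acyclic graph model when other variables are hidden or selected upon. Different ancestral graphs may describe the same relations. To represent several such graphs by one, Ali and Richardson (2002) introduced joined graphs, together with a criterion called j-separation. Their main result (their Theorem 4.1) is the pairwise Markov property: every edge missing from a join of Markov equivalent maximal ancestral graphs corresponds to a j-separation.

A small example shows where the difficulty lies. Consider the following graphs on three vertices:

$$
\begin{array}{llll}
\mathcal G_1: & x\to y, & y\leftrightarrow z, & x\leftrightarrow z;\\
\mathcal G_2: & x\leftrightarrow y, & y\to z, & x\leftrightarrow z;\\
\mathcal H: & x\to y, & y\to z, & x\leftrightarrow z.
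\end{array}
$$

The first two are complete ancestral graphs, hence Markov equivalent, and $\mathcal H$ is their join. The vertex $x$ is an ancestor of $z$ in $\mathcal H$, although it is not in $\mathcal G_1$ or in $\mathcal G_2$. Thus joining can create ancestors, and new ancestors might open paths that were blocked.

Ali and Richardson (2002) deal with this by choosing a minimal inducing path in the joined graph and showing, edge by edge, that the directed paths attached to it occur in every graph that was joined. They use the characterization of Markov equivalence by discriminating paths (Spirtes and Richardson (1997)) and a series of orientation lemmas. Two of these, their Lemmas 3.5 and 4.2, are proved in a separate report.

Later work gives stronger conclusions for a whole equivalence class. Ali and Richardson (2004) showed that the join of an entire class is Markov equivalent to its members. We rely for this on the account in Ali et al. (2005), who also give orientation rules that construct this join. Meek and Sadeghi (2026) characterize equivalence in a wider family of mixed graphs, using a separation criterion based on walks, and obtain an equivalent representative of each class from its "induced arrowheads". None of these results is used here.

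Our proof never asks which edges of the joined graph occur in the original graphs. It rests on two elementary lemmas, both proved below and both familiar in the setting of a single ancestral graph. The first says that a separating set can be enlarged by certain vertices. It also follows from the augmentation criterion of Richardson and Spirtes (2002), and it is a form of the ordered upward-stability of Sadeghi (2017); see also van der Zander et al. (2019, Lemma 1). We prove it by the standard device of rerouting a path at a collider. The second lemma carries over to joined graphs the usual argument that a connecting path stays anterior to its endpoints and the conditioning set (Richardson and Spirtes (2002); compare Ali et al. (2009, Lemma 2.4)). The step that is new, to our knowledge, is to apply the first lemma to a largest separating set in all the graphs simultaneously.

Section 2 fixes the definitions, Section 3 proves the two lemmas, Section 4 proves the theorem, and Section 5 concludes.

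## 2 BASIC DEFINITIONS

### 2.1 VERTEX RELATIONS

Graphs are finite, without loops, and have at most one edge between any two vertices. An edge is undirected ($-$), directed ($\to$) or bi-directed ($\leftrightarrow$), so each of its ends is a *tail* or an *arrowhead*. We write $\gamma\mathrel{-?}\delta$ for an edge with a tail at $\gamma$, that is, for $\gamma-\delta$ or $\gamma\to\delta$.

A *path* has no repeated vertices, and its vertices other than the endpoints are *interior*. An interior vertex is a *collider* if both of its edges on the path have an arrowhead at it, and a *non-collider* otherwise. A vertex $\gamma$ is an *ancestor* of $\delta$ if $\gamma=\delta$ or there is a directed path $\gamma\to\cdots\to\delta$. It is an ancestor of a set if it is an ancestor of some member of that set.

**Definition 2.1** *A set $A$ of vertices is "closed" in a graph if $\gamma\mathrel{-?}\delta$ and $\delta\in A$ imply $\gamma\in A$.*

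A closed set contains all ancestors of its members.

### 2.2 ANCESTRAL GRAPHS

**Definition 2.2** *A graph is "ancestral" if:*

*(a) it has no directed cycle;*

*(b) neither endpoint of a bi-directed edge is an ancestor of the other;*

*(c) no edge has an arrowhead at an endpoint of an undirected edge.*

**Definition 2.3** *Let $\alpha,\beta\notin Z$ be distinct vertices of an ancestral graph. A path between them is "m-connecting given $Z$" if:*

*(i) its non-colliders lie outside $Z$;*

*(ii) its colliders are ancestors of $Z$.*

*If there is no such path, then $Z$ "m-separates" $\alpha$ and $\beta$.*

Ancestral graphs on the same vertices are *Markov equivalent* if they have the same m-separations. An ancestral graph is *maximal* if any two non-adjacent vertices are m-separated by some set. Adjacent vertices are never m-separated, so Markov equivalent maximal ancestral graphs have the same adjacencies.

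### 2.3 JOINED GRAPHS

The next two definitions are those of Ali and Richardson (2002).

**Definition 2.4** *Let $\mathcal G_1,\ldots,\mathcal G_n$ have the same adjacencies. Their "joined graph" $\mathcal H$ has these adjacencies too, and an edge end is an arrowhead in $\mathcal H$ exactly when it is an arrowhead in every $\mathcal G_i$.*

Every tail of $\mathcal H$ is therefore a tail of some $\mathcal G_i$, and conversely. Hence a set is closed in $\mathcal H$ if and only if it is closed in every $\mathcal G_i$.

**Definition 2.5** *Let $\alpha,\beta\notin Z$ be distinct vertices of a joined graph $\mathcal H$. A path between them is "j-connecting given $Z$" if it satisfies (i) and (ii), with colliders and ancestors taken in $\mathcal H$, and also:*

*(iii) nowhere on the path does an arrowhead meet an undirected edge.*

*If there is no such path, then $Z$ "j-separates" $\alpha$ and $\beta$. The graph $\mathcal H$ is "maximal" if any two non-adjacent vertices are j-separated by some set.*

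Ali and Richardson count a vertex at which (iii) fails as neither a collider nor a non-collider. This convention gives the same j-connecting paths.

## 3 CHARACTERIZING SEPARATING SETS

The first lemma shows that if $Z$ m-separates $\alpha$ and $\beta$, then either $Z\cup\{\alpha,\beta\}$ is closed or $Z$ can be enlarged.

**Lemma 3.1** *Let $Z$ m-separate $\alpha$ and $\beta$ in an ancestral graph, and put $A=Z\cup\{\alpha,\beta\}$. If $\gamma\mathrel{-?}\delta$ with $\gamma\notin A$ and $\delta\in A$, then $Z\cup\{\gamma\}$ also m-separates $\alpha$ and $\beta$.*

**Proof:** Suppose that a path $\pi$ between $\alpha$ and $\beta$ is m-connecting given $Z\cup\{\gamma\}$. Its non-colliders lie outside $Z$, yet it is not m-connecting given $Z$. So it has a collider that is not an ancestor of $Z$. Call such colliders *bad*.

Every bad collider is an ancestor of $\gamma$, so $\gamma$ is not an ancestor of $Z$. Moreover some edge has an arrowhead at $\gamma$, because $\gamma$ is a bad collider or ends a directed path from one. By (c) we have $\gamma\to\delta$, and hence $\delta\notin Z$. By symmetry we may assume that $\delta=\beta$.

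Traverse $\pi$ from $\alpha$. Let $q$ be the first bad collider, and let $\sigma$ be a directed path from $q$ to $\beta$. Since $q$ is bad, $\sigma$ avoids $Z$. Let $u$ be the first vertex of $\pi$ that lies on $\sigma$, so that $u$ comes no later than $q$. Following $\pi$ from $\alpha$ to $u$, and then $\sigma$ from $u$ to $\beta$, gives a path. Its interior vertices before $u$ have the same edges as on $\pi$, and none is a bad collider. Its other interior vertices are non-colliders lying on $\sigma$, hence outside $Z$. This path is m-connecting given $Z$, a contradiction. $\square$

The second lemma shows that once the set is closed, only one kind of connecting path is possible.

**Lemma 3.2** *Let $A=Z\cup\{\alpha,\beta\}$ be closed in a joined graph, and let $\pi$ be a path between $\alpha$ and $\beta$ that is j-connecting given $Z$. Then every interior vertex of $\pi$ is a collider and lies in $Z$.*

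**Proof:** Write $\pi=\langle v_0,\ldots,v_k\rangle$. Suppose that $\pi$ leaves $A$, and let $v_r,\ldots,v_s$ be a run of consecutive vertices outside $A$ with $v_{r-1},v_{s+1}\in A$. Since $A$ is closed, the $\{v_{r-1},v_r\}$ edge has an arrowhead at $v_r$, and the $\{v_s,v_{s+1}\}$ edge has an arrowhead at $v_s$.

The run contains no collider, because colliders are ancestors of $Z$ and so lie in $A$. By (iii), the arrowhead at $v_r$ therefore forces $v_r\to v_{r+1}$, and so on along the run up to $v_s\to v_{s+1}$. This contradicts the arrowhead at $v_s$. Hence all interior vertices lie in $Z$, and by (i) they are colliders. $\square$

## 4 MAXIMALITY OF JOINED GRAPHS

**Theorem 4.1** (Ali and Richardson (2002)) *The joined graph $\mathcal H$ of any Markov equivalent maximal ancestral graphs $\mathcal G_1,\ldots,\mathcal G_n$ is maximal.*

**Proof:** Let $\alpha$ and $\beta$ be non-adjacent in $\mathcal H$. Since $\mathcal G_1$ is maximal, some set m-separates them in $\mathcal G_1$. Choose such a set $Z$ with as many elements as possible. By Markov equivalence, $Z$ is a largest set m-separating $\alpha$ and $\beta$ in every $\mathcal G_i$. By Lemma 3.1, $Z\cup\{\alpha,\beta\}$ is closed in every $\mathcal G_i$, and hence in $\mathcal H$.

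Suppose that some path between $\alpha$ and $\beta$ is j-connecting given $Z$ in $\mathcal H$. By Lemma 3.2, all its interior vertices are colliders and lie in $Z$. Every arrowhead of $\mathcal H$ is present in $\mathcal G_1$, so the same path is m-connecting given $Z$ in $\mathcal G_1$. This contradicts the choice of $Z$. Thus $Z$ j-separates $\alpha$ and $\beta$. $\square$

The same set $Z$ yields two further facts. The first is the statement on which the original proof was built. Recall that a path is *inducing* if each interior vertex is a collider and an ancestor of an endpoint.

**Corollary 4.1** *With $\mathcal H$ as in Theorem 4.1, no inducing path in $\mathcal H$ has non-adjacent endpoints.*

**Proof:** Given non-adjacent $\alpha$ and $\beta$, take $Z$ as in the proof of the theorem. Since $Z\cup\{\alpha,\beta\}$ is closed in $\mathcal H$, an inducing path between them would have all its interior vertices in $Z$. It would then be j-connecting given $Z$, which is impossible. $\square$

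The second is that a separating set can be read from $\mathcal H$ alone.

**Corollary 4.2** *With $\mathcal H$ as in Theorem 4.1, let $\alpha$ and $\beta$ be non-adjacent, and let $A_0$ be the smallest closed set of $\mathcal H$ containing both. Then $Z_0=A_0\setminus\{\alpha,\beta\}$ j-separates them in $\mathcal H$ and m-separates them in every $\mathcal G_i$.*

**Proof:** With $Z$ as before, $Z_0\subseteq Z$. The set $A_0$ is closed in $\mathcal H$ and in each $\mathcal G_i$. Lemma 3.2 applies to $\mathcal G_i$ as well as to $\mathcal H$, since $\mathcal G_i$ is its own join and (c) makes j-connection in it the same as m-connection. So in any of these graphs, a path connecting $\alpha$ and $\beta$ given $Z_0$ has as its interior only colliders lying in $Z_0$. It would also connect them given $Z$, which is impossible. $\square$

## 5 Conclusions and Future Work

Markov equivalent graphs may disagree about ancestors, but they have the same largest separating sets. Each such set, together with the two vertices it separates, is closed in all of the graphs and therefore in their join. Maximality of the joined graph follows, whether one joins a whole equivalence class or only part of it.

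Of the three conditions defining an ancestral graph, the proof used only (c). It would be interesting to know whether the same choice of separating set shortens arguments for mixed graphs in which arrowheads may meet undirected edges, such as those of Meek and Sadeghi (2026). We have not considered the global Markov property for joined graphs, and one may ask whether it has an equally direct proof.
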